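# Freezing and inversion of conformal kernel depth regions in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional kernel mean embeddings can serve as depth measures, and their conformalized level sets are prediction regions for functional responses. We ask what these regions become when the bandwidth of the response kernel is small. For Gaussian errors with any covariance operator of infinite rank, we find an explicit critical bandwidth. With local averaging weights the region *freezes*: every smaller bandwidth, including the nearest-neighbor limit, gives the oracle region of the critical bandwidth. For polynomially decaying spectra this yields a necessary and sufficient condition for consistency, and a lower bound of the same order holds for all estimators. With ridge weights the region is consistent above the critical bandwidth. Below it, the sign of the estimated depth becomes independent of the true depth rank, and the ordering is *inverted* on the curves of negative estimated depth. In a simple regression design, the resulting region has nominal conditional coverage in the limit, yet it accepts all remote outliers and rejects only curves that are among the most central.

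## 1 Introduction

The $h$-depth of a curve is its average kernel similarity to the population [2]. It is a kernel mean embedding [3], so it has a conditional version that can be estimated by ridge regression. Matabuena, Ghosal, Mozharovskyi, Madrid Padilla and Onnela [1] combine this estimator with conformal calibration to build prediction regions in separable Hilbert spaces. Their consistency theory takes a fixed kernel and a consistent estimator of the embedding. They note that the ridge weights need not be positive.

For Euclidean data there is a good reason to let the bandwidth shrink: the regions approach the density level sets, which have minimal volume [4]. Random curves generally have no density [5], and at small bandwidths the estimated depth is dominated by a few training curves. This does not tell us what happens to the region, because a conformal region depends only on how the estimator *orders* the curves.

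The closest earlier work is that of Biroli and Mézard [6]. For kernel density estimators in dimension proportional to $\log n$, they find a critical bandwidth below which the law of large numbers fails and the estimator has stable fluctuations. The mechanism is that of the random energy model [7, 8], which has also been studied with random phases [9]. We take this mechanism from them. Their leading-order formula for the logarithm of the estimator is the same at all typical test points, so it does not determine the ordering.

Other ingredients also have precedents. Comparing $\log n$ with a relative entropy is the sample size criterion for importance sampling [10]. Nearest-neighbor distances are linked to ball probabilities in lossy compression, with second-order refinements for stationary sources [11] and first-order results for Gaussian measures [12].

Here we determine the ordering for every covariance operator of infinite rank, allowing the signed weights that arise in regression. To our knowledge, neither the frozen region nor the inversion has been described before.

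### 1.1 Motivating example: curves with Brownian errors

Take Brownian errors in $L^2[0,1]$ and the kernel $\exp(-\|y-z\|^2/2h^2)$. The critical bandwidth for $n$ curves is
$$h^*\sim\frac{3}{8\log n}.$$
Without covariates, all bandwidths $h\le h^*$ give asymptotically the same region, the population depth ellipsoid at $h^*$. This includes $h=0$, where the region is a union of balls around the training curves.

Now add a uniformly distributed time of day as predictor and use ridge weights, as in Section 3.2. At $h=1.1h^*$ the 95% region is consistent. At $h=0.9h^*$ its conditional coverage still tends to 95%, but the rejected 5% of curves are one half of the *deepest* tenth of the population.

### 1.2 Notation and problem definition

Let $\mathcal Y$ be a separable Hilbert space. We use the location–scale model of [1] with a scalar scale,
$$Y=m(X)+\sigma(X)\epsilon,\qquad \sigma(X)>0,\qquad \epsilon\sim\gamma=N(0,\Sigma)\ \text{independent of }X. \tag{1}$$
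The operator $\Sigma$ has infinitely many positive eigenvalues $\nu_1\ge\nu_2\ge\cdots$, with orthonormal eigenvectors $e_j$. The model and the level $\alpha\in(0,1)$ are fixed.

We observe independent i.i.d. samples $\mathcal D_{\rm train}=\{(X_i,Y_i)\}_{i\le n}$ and $\mathcal D_{\rm cal}$. The size $n_2$ of the second tends to infinity with $n$. The pair $(X,Y)$ is a new observation.

We write $t=t_n$ for the *squared* bandwidth and put $k_t(y,z)=\exp(-\|y-z\|^2/2t)$. Gaussian integration gives the conditional depth
$$D_t(y\mid x)=\mathbb E[k_t(y,Y)\mid X=x]=\frac{\exp\{-\frac12\langle y-m(x),(\sigma(x)^2\Sigma+t)^{-1}(y-m(x))\rangle\}}{\prod_j(1+\sigma(x)^2\nu_j/t)^{1/2}}. \tag{2}$$
The oracle rank and the oracle region are
$$U_t(x,y)=\mathbb P\{D_t(Y\mid x)\le D_t(y\mid x)\mid X=x\},\qquad C^\alpha_t(x)=\{y:U_t(x,y)\ge\alpha\}.$$
The rank $U_t(X,Y)$ is uniform given $X$, and it is near one for central curves. The set $C_t^\alpha(x)$ is an ellipsoid for a ridge-regularized Mahalanobis distance.

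The estimators we study have the form
$$\widehat D_t(y\mid x)=\sum_{i=1}^n\beta_i(x)k_t(y,Y_i),$$
with weights depending only on the predictors. Our goal is to identify their calibrated level sets. As in [1], we compare regions through the probability of their symmetric difference.

### 1.3 Summary of contributions

1. For local averages in the heteroscedastic model, we identify the limiting region at every bounded sequence of bandwidths (Theorem 1).
2. For ridge weights in the homoscedastic model, we prove consistency above the critical bandwidth (Theorem 2). Below it, we find the limiting conformal $p$-value and give a simple repair (Theorem 3).
3. For polynomial spectra, we obtain the exact consistency threshold and the limiting error below it (Corollary 4), and a lower bound for all estimators (Proposition 5).
4. We give a design in which the ridge region is as far from the oracle as its coverage allows (Proposition 6).

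## 2 Uncertainty quantification at small bandwidths

### 2.1 Kernel depth and the critical bandwidth

For $t>0$ define
$$a_j(t)=\frac{\nu_j}{\nu_j+t},\qquad V(t)=\frac12\sum_ja_j^2,\qquad I(t)=\frac12\sum_j\Big\{\log\Big(1+\frac{\nu_j}t\Big)-a_j(1-a_j)\Big\}.$$
When $\sigma=1$, $V(t)$ is the variance of $\log D_t(Y\mid X)$. The quantity $I(t)$ is the relative entropy with respect to $\gamma$ of the law proportional to $k_t(y,z)\gamma(dz)$, averaged over $y\sim\gamma$.

Differentiation and the inequality $-\log(1-a)\ge a+a^2/2$ give
$$-tI'(t)=\frac12\sum_ja_j^2(3-2a_j)\ge V(t),\qquad I(t)\ge\tfrac32V(t). \tag{3}$$
Since $\Sigma$ has infinite rank, $V(t)\to\infty$ as $t\to0$. The function $I$ decreases continuously from $\infty$ to $0$.

**Definition.** The *critical squared bandwidth* for $N\ge2$ curves is the solution $t_N^*$ of $I(t_N^*)=\log N$. It tends to zero as $N\to\infty$.

### 2.2 Conformal depth algorithm

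The following is the homoscedastic algorithm of [1], written with $p$-values. Its marginal coverage is at least $1-\alpha$ at every bandwidth [13].

> **Algorithm 1.**
> 1. Compute $\widehat D_t$ from $\mathcal D_{\rm train}$.
> 2. Set $\widehat p(x,y)=\big[1+\#\{(X',Y')\in\mathcal D_{\rm cal}:\widehat D_t(Y'\mid X')\le\widehat D_t(y\mid x)\}\big]/(n_2+1)$.
> 3. Return $\widehat C^\alpha(x)=\{y:\widehat p(x,y)>\alpha\}$.

The heteroscedastic algorithm of [1] also returns a level set of $\widehat D_t(\cdot\mid x)$, with a threshold that depends on $x$.

### 2.3 Heteroscedastic case: local averages

**Assumption 1.** We have $\beta_i(x)=1/N$ on a set $J(x)$ of $N=N_n\to\infty$ indices chosen from the predictors alone, and $\beta_i(x)=0$ elsewhere. Moreover,
$$\delta_n(x):=\max_{i\in J(x)}\{\|m(X_i)-m(x)\|+|\sigma(X_i)-\sigma(x)|\}=o_p(t_N^*/\log N).$$

Without covariates this holds with $N=n$. For these weights we also allow $t=0$, with the score $\widehat D_0(y\mid x)=-\min_{i\in J(x)}\|y-Y_i\|^2$.

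**Theorem 1 (Freezing).** *Let $t\ge0$ be any bounded sequence, and put*
$$\tau=\max\{t,\ \sigma(x)^2t_N^*\}.$$

*(i) Suppose Assumption 1 holds at $x$. Let $\widehat C(x)=\{y:\widehat D_t(y\mid x)\ge\widehat q\}$, where $\widehat q$ is any data-dependent threshold such that $\mathbb P(Y\in\widehat C(x)\mid\text{data},X=x)\to1-\alpha$ in probability. Then*
$$\mathbb P\big(Y\in\widehat C(x)\triangle C^\alpha_\tau(x)\mid X=x\big)\to0.$$

*(ii) Suppose $\sigma$ is constant and Assumption 1 holds with $X$ in place of $x$. Then Algorithm 1 satisfies $\widehat p(X,Y)=U_\tau(X,Y)+o_p(1)$, and $\mathbb P(Y\in\widehat C^\alpha(X)\triangle C^\alpha_\tau(X))\to0$.*

*Proof.* See Appendix S3.

**Remark.** Infinite rank is essential. In $\mathbb R^d$, the volume of the nearest-neighbor ball, multiplied by $N$ and by the density at $Y$, converges in law to an exponential variable independent of $Y$. The ordering at $t=0$ therefore stays random. In infinite dimension a similar noise is present, but the standard deviation $\sqrt{V(t_N^*)}$ of the log-depth diverges and dominates it.

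### 2.4 Homoscedastic case: kernel conditional mean embeddings

Let $k_{\mathcal X}$ be the predictor kernel, $k_x=k_{\mathcal X}(\cdot,x)$, and $\widehat C_{XX}=n^{-1}\sum_ik_{X_i}\otimes k_{X_i}$. The ridge weights are
$$\beta_i(x)=n^{-1}\langle k_x,(\widehat C_{XX}+\lambda)^{-1}k_{X_i}\rangle. \tag{4}$$
These are the weights of [1], with $n\lambda$ added to the diagonal of the Gram matrix. In this subsection $t^*=t_n^*$.

**Assumption 2.**

1. We have $\sigma\equiv1$ and $m(x)=m_0+\Sigma^{1/2}g(x)$, where $g$ is measurable with relatively compact range.
2. The kernel satisfies $k_{\mathcal X}(x,x)=1$, and its reproducing kernel Hilbert space $\mathcal H_{\mathcal X}$ is separable and dense in $L^2(P_X)$. Also $\lambda\to0$ and $\liminf n\lambda>0$.
3. There are numbers $A_n\ge1$ with $\log A_n=o(\sqrt{V(t^*)})$ such that $\sup_x\langle k_x,(\widehat C_{XX}+\lambda)^{-1}k_x\rangle\le A_n$ with probability tending to one.

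Condition 3 holds for every design, with $A_n=1/\lambda$, if $\lambda$ decreases slowly enough. In Section 3.2 it holds for all $\lambda$ allowed by condition 2.

**Theorem 2 (Consistency above the critical bandwidth).** *Under Assumption 2, suppose $t\to0$ and $\liminf t/t^*>1$. Then Algorithm 1 satisfies $\mathbb P(Y\in\widehat C^\alpha(X)\triangle C_t^\alpha(X))\to0$.*

*Proof.* See Appendix S4.

To describe the other regime, define for $q\in[0,1]$
$$\Psi_s(q)=\frac12-\frac1{\pi s}\arctan\Big\{(1-2q)\tan\frac{\pi s}2\Big\}\quad(0<s<1),\qquad\Psi_0(q)=q.$$
The relevant share of negative weights is
$$q_n(x,y)=\frac{\sum_{i:\beta_i(x)<0}|\beta_i(x)|^{t/t^*}D_{t^*}(y\mid X_i)}{\sum_i|\beta_i(x)|^{t/t^*}D_{t^*}(y\mid X_i)},$$
with $0/0=0$. Put
$$\vartheta_n(x)=\int\Psi_s(q_n(x,y))\,P_{Y\mid X=x}(dy),\qquad\bar\vartheta_n=\int\vartheta_n\,dP_X.$$
These quantities do not depend on the training responses.

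**Theorem 3 (Inversion).** *Under Assumption 2, suppose $t>0$ and $t/t^*\to s\in[0,1)$. Write $\widehat D=\widehat D_t(Y\mid X)$ and $U=U_{t^*}(X,Y)$.*

*(i) The sign of $\widehat D$ is asymptotically independent of the oracle rank:*
$$\sup_{0\le u\le1}\big|\mathbb P(\widehat D<0,\ U\le u\mid\mathcal D_{\rm train},X)-u\,\vartheta_n(X)\big|=o_p(1).$$

*(ii) The conformal $p$-value satisfies*
$$\widehat p(X,Y)=o_p(1)+\begin{cases}\bar\vartheta_n(1-U),&\widehat D<0,\\ \bar\vartheta_n+(1-\bar\vartheta_n)U,&\widehat D\ge0.\end{cases}$$

*(iii) If Algorithm 1 is run with $|\widehat D_t|$ in place of $\widehat D_t$, then $\mathbb P(Y\in\widehat C^\alpha(X)\triangle C^\alpha_{t^*}(X))\to0$.*

*Proof.* See Appendix S4.

**Remark.** The magnitude of $\widehat D$ measures centrality, while its sign comes from the weights of a few nearby training curves. The most negative values therefore belong to central curves, and these are rejected first. By (i), the fraction of negative calibration depths estimates $\bar\vartheta_n$, so the problem can be detected from the data.

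## 3 Examples

### 3.1 Polynomially decaying spectra

Suppose
$$\nu_j\sim c_0j^{-r},\qquad r>1. \tag{5}$$
For $0\le s<1$, let $(G_1,G_2)$ be a standard Gaussian pair with correlation
$$\rho(s)=\frac{s^{1/(2r)}(1-s^{1-1/r})}{(1-1/r)(1-s)},$$
and put $e_\alpha(s)=2\,\mathbb P\{G_1<\Phi^{-1}(\alpha)\le G_2\}$.

**Corollary 4 (Exact consistency threshold).** *Under (5),*
$$t_N^*\sim c_0\left\{\frac{\pi(1-r^{-2})}{2\sin(\pi/r)\log N}\right\}^r,\qquad V(t_N^*)\sim\frac{\log N}{r+1}.$$
*In Theorem 1(i), let $t>0$. The error $\mathbb P(Y\in\widehat C(x)\triangle C^\alpha_t(x)\mid X=x)$ tends to zero if and only if $\liminf t/(\sigma(x)^2t_N^*)\ge1$. If this ratio tends to $s<1$, the error tends to $e_\alpha(s)>0$.*

*Proof.* See Appendix S5.

Brownian motion has $r=2$ and $c_0=\pi^{-2}$, which gives the value in Section 1.1.

Since $t_N^*$ is only logarithmically small, Assumption 1 is mild here. It holds for the $\lfloor n^b\rfloor$ nearest predictors, $0<b<1$, if $m$ and $\sigma$ are Hölder and $X\in\mathbb R^p$ has a density bounded below near $x$.

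The next result shows that the order of $t_n^*$ is a limit for any method that does not rely on Gaussianity. Drop the covariates, and define $C_t^\alpha(Q)$ for any law $Q$ by the depth and rank construction of Section 1.2. For a region $\widetilde C$ built from $n$ observations of $Q$, put $R_n(Q)=\mathbb E\,Q(\widetilde C\triangle C_t^\alpha(Q))$. Let $Q_n$ be the empirical law of $\lceil n^2\log n\rceil$ independent curves from $\gamma$.

**Proposition 5 (Resolution limit).** *Assume (5), and let $t>0$ be bounded. If $\liminf t/t_n^*\ge1$, then Algorithm 1 with equal weights and an equal split has $R_n(\gamma)+\mathbb ER_n(Q_n)\to0$. If $t/t_n^*\to s<2^{-r}$, then every estimator has*
$$\liminf\{R_n(\gamma)+\mathbb ER_n(Q_n)\}\ge e_\alpha(2^rs)>0.$$

*Proof.* See Appendix S5.

For Brownian errors, the two thresholds differ by a factor of two in $h$.

### 3.2 A circular predictor

**Proposition 6 (Complete inversion).** *Assume (5) and Assumption 2.1. Let $X$ be uniform on the unit circle of $\mathbb R^2$, let $k_{\mathcal X}$ be a fixed Gaussian kernel, and let $\lambda\to0$ with $\liminf n\lambda>0$. Then Assumption 2 holds.*

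*If $t>0$ and $t/t_n^*\to s<1$, then $\vartheta_n(X)\to1/2$ in probability. In the notation of Theorem 3,*
$$\widehat p(X,Y)=\tfrac12\{1+\operatorname{sgn}(\widehat D)\,U\}+o_p(1).$$
*For $\alpha\le1/3$ this has the following consequences.*

1. *The coverage given the data and $X$ tends to $1-\alpha$ in probability.*
2. *With probability tending to one, $Y$ is rejected exactly when $\widehat D<0$ and $U\ge1-2\alpha$.*
3. *We have $\mathbb P(Y\in\widehat C^\alpha(X)\triangle C^\alpha_{t_n^*}(X))\to2\alpha$, the largest value possible for two regions of coverage $1-\alpha$.*
4. *With probability tending to one, the complement of $\widehat C^\alpha(X)$ is bounded.*

*Proof.* See Appendix S6.

## 4 Discussion

With local averages of functional responses, the sample size places a floor under the effective bandwidth, and undersmoothing returns the oracle region at that floor. With ridge weights, undersmoothing can reverse the meaning of the region without affecting its coverage. Taking absolute values of the depths removes the reversal.

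These results do not conflict with the fixed-kernel theory of [1], since a bandwidth bounded away from zero is eventually above the threshold. They are asymptotic in $V(t_n^*)$, which grows at most logarithmically, so the transition should be expected to be gradual in finite samples.

We have not treated non-Gaussian errors, other response kernels, or ridge weights in the window $t/t_n^*\to1$. The formula for $\vartheta_n$ holds for every design satisfying Assumption 2, but we have evaluated its limit only on the circle.

## Appendix

### S1. A lemma on ranks

Let $\xi_j$ be independent standard normal variables. By (2), the standardized version of $\log D_\tau(Y\mid x)$, given $X=x$, has the law of $Z(\tau/\sigma(x)^2)$, where
$$Z(t)=-\frac{\sum_ja_j(t)(\xi_j^2-1)}{2\sqrt{V(t)}}.$$
This law is continuous. By Lyapunov's theorem it tends to $N(0,1)$ as $t\to0$.

**Lemma 7.** *Let $Z_n$ be a nonrandom function of the test observation, with continuous distribution function $F_n$ and a continuous limit law. Put $U=F_n(Z_n)$. Let $S$ be a score built from $\mathcal D_{\rm train}$ such that $\psi_n(S)=Z_n+o_p(1)$ for nonrandom nondecreasing functions $\psi_n$. Primes refer to an independent test observation.*

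*(a) With probability tending to one, $S-S'$ and $U-U'$ are nonzero and have the same sign.*

*(b) If calibration and test observations have the same law, the conformal $p$-value of $S$ is $U+o_p(1)$.*

*(c) If $\widehat\alpha=\mathbb P(S<\widehat q\mid\text{data})\to\alpha$ in probability, then $\mathbb P(\{S\ge\widehat q\}\triangle\{U\ge\alpha\})\to0$.*

*Proof.* Continuity of the limit gives $\lim_{\eta\to0}\limsup_n\mathbb P(|Z_n-Z_n'|\le\eta)=0$, which proves (a).

Let $\widehat U$ be the probability of $\{S'\le S\}$ given the data and the first test observation. By (a), $\widehat U=U+o_p(1)$. The conditional law of large numbers gives (b).

Finally, $S\ge\widehat q$ implies $\widehat U\ge\widehat\alpha$, and $S<\widehat q$ implies $\widehat U\le\widehat\alpha$. Since $U$ is uniform, (c) follows. ∎

### S2. Expansion of the estimated depth

In this section $Y_i=\Sigma^{1/2}g_i+\epsilon_i$ for $i\le N$, with independent errors of law $\gamma$. The $g_i$ and the weights are deterministic. With $t^*=t_N^*$ and $A\ge1$, we assume
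$$\|g_i\|\le K,\qquad\max_i|\beta_i|\le A/N,\qquad\sum_i|\beta_i|\ge\tfrac12,\qquad\log A=o\big(\sqrt{V(t^*)}\big). \tag{6}$$
The test curve $y=\sum_j\sqrt{\nu_j}\,\xi_je_j$ has law $\gamma$ and is independent of the $Y_i$.

Let $t\to0$, $\tau=\max(t,t^*)$ and $s_n=t/\tau$. The quantities $a_j$, $V$ and $I$ are evaluated at $\tau$, so $V\to\infty$. Put $\widehat D(y)=\sum_i\beta_ik_t(y,Y_i)$ and $D(y)=\int k_\tau(y,z)\gamma(dz)$. With $g_{ij}=\langle g_i,e_j\rangle$, formula (2) gives
$$L_i:=\frac{\mathbb E[k_\tau(y,Y_i)\mid y]}{D(y)}=\exp\Big(\sum_ja_j\xi_jg_{ij}-\frac12\sum_ja_jg_{ij}^2\Big).$$
Define
$$B=\sum_i|\beta_i|^{s_n},\qquad p_i=\frac{|\beta_i|^{s_n}}B,\qquad\bar L_\pm=\sum_{\pm\beta_i>0}p_iL_i,\qquad\bar L=\bar L_++\bar L_-.$$

**Proposition 8.**

*(a) If $\beta_i=1/N$ and $g_i=0$ for all $i$, then*
$$s_n\log|\widehat D(y)|=(1-s_n)\log N+\log D(y)+o_p(\sqrt V). \tag{7}$$
*For $t=0$, the left side means $\log\max_ik_\tau(y,Y_i)$.*

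*(b) If $t>0$ and $t/t^*\to s<1$, then (7) holds under (6). Moreover, put $\Delta(y)=1\{\widehat D(y)<0\}-\Psi_s(\bar L_-/\bar L)$. For independent test curves $y,y'$,*
$$\mathbb E[\Delta(y)\Delta(y')\mid y,y']=o_p(1).$$

*(c) If $\liminf t/t^*>1$, then $\widehat D(y)/D(y)=\sum_i\beta_iL_i+o_p(1)$.*

The proposition holds for every sequence of arrays satisfying (6), hence uniformly over such arrays. It therefore applies conditionally on a random design for which (6) holds with probability tending to one.

*Proof.* Put $T_i=p_ik_\tau(y,Y_i)/D(y)$. Since $k_t=k_\tau^{1/s_n}$,
$$\widehat D(y)=\{BD(y)\}^{1/s_n}\sum_i\operatorname{sgn}(\beta_i)\,T_i^{1/s_n}. \tag{8}$$
By (6), $B\ge\frac12(A/N)^{s_n-1}$. Together with (3), this gives
$$\frac{N^{1-s_n}}{2A}\le B\le AN^{1-s_n},\qquad\max_ip_i\le\frac{2A}N\le2Ae^{-3V(t^*)/2}\to0. \tag{9}$$

**Step 1: typical test curves.** Call an index $i$ *regular* if
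$$p_i\ge e^{-V^{1/4}}/N,\qquad\Big|\sum_ja_j\xi_jg_{ij}\Big|\le V^{1/4},\qquad\Big|\sum_ja_j^2\xi_jg_{ij}\Big|\le V^{1/4}.$$
Both sums are centered Gaussian variables of variance at most $K^2$. Also $\mathbb EL_i^2$ and $\mathbb EL_i^{-1}$ are bounded in terms of $K$. The indices violating the first condition have total $p$-mass at most $e^{-V^{1/4}}$. By Cauchy–Schwarz,
$$\sum_{i\text{ not regular}}p_iL_i=o_p(1). \tag{10}$$
The following variables are bounded in probability, by their first or second moments and, for the last one, Jensen's inequality:
$$V^{-1/2}\sum_ja_j^2(\xi_j^2-1),\qquad V^{-1}\sum_ja_j^2(1+|\xi_j|^3),\qquad\sum_ip_iL_i^2,\qquad1/\bar L. \tag{11}$$
Outside sets of arbitrarily small probability, the variables (11) are thus bounded by a constant and (10) by a null sequence.

It therefore suffices to argue along an arbitrary deterministic sequence of test curves with these properties. We do so below, with constants $C$ that may depend on the sequence. In particular, $\bar L$ stays in a compact subset of $(0,\infty)$, and $\max_ip_iL_i\to0$ by (9) and (11).

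**Step 2: a local limit theorem.** We use exponential tilting, as in [14]. Let
$$\ell_i=\log\frac{k_\tau(y,Y_i)}{D(y)L_i},\qquad\text{so that}\qquad\mathbb Ee^{\ell_i}=1,\quad T_i=p_iL_ie^{\ell_i}.$$
Write $u_j=\xi_j-g_{ij}$. Under the law tilted by $e^{\ell_i}$, the standardized coordinates of $\epsilon_i$ are independent $N(a_ju_j,1-a_j)$. Substitution shows that $\ell_i$ is then distributed as
$$I_i+\sum_j\Big\{a_j\sqrt{1-a_j}\,u_j\zeta_j-\frac{a_j}2(\zeta_j^2-1)\Big\},\qquad I_i=I+\frac12\sum_ja_j^2(u_j^2-1), \tag{12}$$
where the $\zeta_j$ are independent standard normal variables. Its variance is
$$W_i=V+\sum_ja_j^2(1-a_j)u_j^2.$$
Let $I_0$ and $W_0$ be the same expressions with $u_j=\xi_j$. By (11), uniformly in $0\le i\le N$,
$$|I_i-I|\le C\sqrt V,\qquad V\le W_i\le CV,\qquad|\sqrt{W_i}-\sqrt{W_0}|\le K. \tag{13}$$
For regular $i$ we also have $|I_i-I_0|\le V^{1/4}+K^2/2$.

The third absolute moments of the summands in (12) add up to at most $CV$. Lyapunov's theorem therefore applies uniformly in $i$. The characteristic function of (12) at $z$ has modulus at most
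$$\prod_j(1+a_j^2z^2)^{-1/4}\le(1+z^2)^{-V/2},$$
by concavity of the logarithm. After standardization, and for $V\ge2$, this bound is at most $(1+z^2/C)^{-1}$.

Let $f_i$ be the tilted density of $\ell_i$ and $\varphi$ the standard normal density. Fourier inversion and dominated convergence give
$$\sup_{i,v}\Big|\sqrt{W_i}\,f_i(v)-\varphi\Big(\frac{v-I_i}{\sqrt{W_i}}\Big)\Big|\to0,\qquad\sup_{i,v}f_i(v)\le\frac C{\sqrt V}. \tag{14}$$
Under the original law, $\ell_i$ has density $e^{-v}f_i(v)$.

**Step 3: the Poisson limit when $\tau=t^*$.** Now $I=\log N$. Put
$$c_n=W_0^{-1/2}\varphi\big((I-I_0)/\sqrt{W_0}\big),$$
which is of exact order $V^{-1/2}$ by (13). For $u>0$ and $p_i>0$, set $v_i=\log\{c_nu/(p_iL_i)\}$. Then
$$\mathbb P(T_i>c_nu)=\frac{p_iL_i}u\int_0^\infty e^{-v}\,\frac{f_i(v_i+v)}{c_n}\,dv\le\frac{Cp_iL_i}u. \tag{15}$$
For fixed $u$, we have $v_i=I+o(\sqrt V)$ uniformly over regular $i$, by (6) and (9). By (13) and (14), the integral tends to one uniformly over these indices. Using (10),
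$$\sum_{\pm\beta_i>0}\mathbb P(T_i>c_nu)=\bar L_\pm/u+o(1),\qquad\max_i\mathbb P(T_i>c_nu)\to0.$$
Pass to a subsequence along which $\bar L\to L_\infty$ and $\bar L_-/\bar L\to q$.

The Poisson limit theorem states that independent, uniformly negligible random points converge to a Poisson process when the sum of their laws converges vaguely to its intensity [15, Chapter 16]. Hence, on $(0,\infty]\times\{-1,1\}$,
$$\{(T_i/c_n,\operatorname{sgn}\beta_i)\}_i\ \Longrightarrow\ \{(L_\infty/\Gamma_l,\eta_l)\}_{l\ge1}. \tag{16}$$
Here the $\Gamma_l$ are the arrival times of a unit-rate Poisson process. The signs $\eta_l$ are i.i.d., independent of these times, and negative with probability $q$.

**Step 4: proof of (a).** Here $B=N^{1-s_n}$, so the remainder in (7) is $\log\|T\|_{1/s_n}$. We have
$$\max_iT_i\le\|T\|_{1/s_n}\le\sum_iT_i,$$
and the right side has mean one. If $t\le t^*$, then (16) gives $\log\max_iT_i=-\frac12\log V+O_p(1)$.

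If $t>t^*$, then $s_n=1$ and $I\le\log N$. The independent variables $T_i1\{\ell_i\le I-\sqrt V\}$ are at most $e^{-\sqrt V}$. The mean of their sum is the tilted probability of $\{\ell_1\le I-\sqrt V\}$, which is bounded away from zero by (13) and (14). The variance of their sum is at most $e^{-\sqrt V}$. Thus $\log\sum_iT_i=O_p(1)$.

**Step 5: proof of (b).** For $b>1$ and $0<\delta\le1$, integrating (15) gives
$$\sum_i\mathbb E\big[(T_i/c_n)^b;\ T_i\le c_n\delta\big]\le\frac{Cb}{b-1}\,\delta^{b-1}. \tag{17}$$
Suppose first that $s>0$, and choose $1<b<1/s$. By (17), the points below $\delta$ contribute negligibly to the next sum as $\delta\to0$. Hence (16) yields
$$\sum_i\operatorname{sgn}(\beta_i)(T_i/c_n)^{1/s_n}\ \Longrightarrow\ L_\infty^{1/s}\sum_l\eta_l\Gamma_l^{-1/s}.$$
The series is strictly $s$-stable with skewness $1-2q$ [16, Section 1.4]. It has a density, and Zolotarev's formula states that it is negative with probability $\Psi_s(q)$ [17].

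If $s=0$, let $T_{(1)}\ge T_{(2)}\ge\cdots$ be the ordered values. Then
$$\sum_{l\ge2}\Big(\frac{T_{(l)}}{T_{(1)}}\Big)^{1/s_n}\le\Big(\frac{T_{(2)}}{T_{(1)}}\Big)^{1/s_n-2}\sum_l\Big(\frac{T_{(l)}}{T_{(1)}}\Big)^2=o_p(1),$$
by (16) and (17) with $b=2$. The largest term determines the sign, which is negative with limiting probability $q=\Psi_0(q)$.

In both cases, $\mathbb E\Delta(y)\to0$, and (8) gives
$$s_n\log|\widehat D(y)|=\log B+\log D(y)+\log c_n+O_p(1).$$
With (9), this proves (7).

It remains to treat two test curves. We show that no training curve dominates the sum at both. For $z=\sum_j\sqrt{\nu_j}\,z_je_j$, Gaussian integration gives
$$H(z):=\int\frac{k_\tau(y,z)}{D(y)}\,\gamma(dy)=\prod_jd_j^{-1/2}\exp\{-(d_j^{-1}-1)z_j^2/2\},\qquad d_j=1-a_j+a_j^2\le1.$$
A shift of a Gaussian coordinate can only decrease the mean of the corresponding squared factor. Therefore
$$\mathbb EH(Y_i)^2\le\prod_j\{1-a_j^2(1-a_j)^2\}^{-1/2}\le e^V.$$
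The last step uses $-\log(1-x)\le x/(1-x)\le a^2$ for $x=a^2(1-a)^2$.

Let primes refer to $y'$. Averaging also over $y$ and $y'$, and using (9),
$$\mathbb E\sum_iT_iT_i'=\sum_ip_i^2\,\mathbb EH(Y_i)^2\le2Ae^{-V/2}=o(1/V).$$
We may thus restrict to pairs of typical sequences for which $V\,\mathbb E[\sum_iT_iT_i'\mid y,y']\to0$. For these pairs, Markov's inequality gives
$$\sum_i\mathbb P(T_i>c_nu,\ T_i'>c_n'u)\to0\qquad\text{for every }u>0.$$
Apply the Poisson limit theorem to the marked pairs $(T_i/c_n,T_i'/c_n')$. The limiting intensity is carried by the two axes, so the two limit processes in (16) are independent. By the truncation arguments above, the two signs are asymptotically independent. This proves (b).

**Step 6: proof of (c).** Here $\tau=t\ge(1+\delta)t^*$ eventually, for some $\delta>0$. Put $V^*=V(t^*)\ge V$. Since $V((1+\delta)t^*)\ge V^*/(1+\delta)^2$, integrating (3) gives
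$$\log N-I\ge c_\delta V^*,\qquad c_\delta=(1+\delta)^{-2}\log(1+\delta).$$
For $a,\kappa\ge0$, real $b$ and standard normal $\zeta$,
$$\mathbb Ee^{\kappa\{b\zeta-a(\zeta^2-1)/2\}}=(1+\kappa a)^{-1/2}\exp\Big\{\frac{\kappa a}2+\frac{\kappa^2b^2}{2(1+\kappa a)}\Big\}\le e^{\kappa^2(b^2+a^2/2)/2}.$$
Thus (12) gives $\mathbb Ee^{(1+\kappa)\ell_i}\le\exp(\kappa I_i+\kappa^2W_i/2)$.

For independent centered variables and $0<\kappa\le1$, the von Bahr–Esseen inequality [18] states that $\mathbb E|\sum_iR_i|^{1+\kappa}\le2\sum_i\mathbb E|R_i|^{1+\kappa}$. With (6), (11) and (13), it yields
$$\mathbb E\Big|\sum_i\beta_iL_i(e^{\ell_i}-1)\Big|^{1+\kappa}\le CA^2\exp\big\{-\kappa c_\delta V^*+C\kappa\sqrt{V^*}+C\kappa^2V^*\big\}.$$
This tends to zero for a sufficiently small fixed $\kappa$. The sum on the left equals $\widehat D(y)/D(y)-\sum_i\beta_iL_i$. ∎

### S3. Proof of Theorem 1

Translate and rescale so that $m(x)=0$ and $\sigma(x)=1$, and put $s_n=t/\tau$. The set $J(x)$ is independent of the errors. Since $\|\epsilon\|^2$ has an exponential moment, $\max_{i\in J(x)}\|\epsilon_i\|^2=O_p(\log N)$.

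For $i\in J(x)$ we have $\|Y_i-\epsilon_i\|\le\delta_n(x)(1+\|\epsilon_i\|)$. Replacing every $Y_i$ by $\epsilon_i$ therefore changes $s_n\log\widehat D_t(Y\mid x)$ by at most
$$\frac1{2\tau}\max_{i\in J(x)}\big|\|Y-Y_i\|^2-\|Y-\epsilon_i\|^2\big|=O_p\Big(\frac{\delta_n(x)\log N}\tau\Big)=o_p(1).$$
The same bound holds for $\widehat D_0/(2\tau)$ when $t=0$.

By passing to subsequences, assume that $t$ converges. If the limit is zero, Proposition 8(a) shows that a nonrandom increasing function of the score equals $Z(\tau)+o_p(1)$. If the limit is positive, then $\tau=t$ eventually, and the same conclusion follows from the law of large numbers for the bounded kernel. Lemma 7(c) proves (i).

When $\sigma$ is constant, the increasing function does not depend on $x$. The argument then applies to the random pair $(X,Y)$, and Lemma 7(b) proves (ii). ∎

### S4. Proofs of Theorems 2 and 3

Take $m_0=0$, and take $g(x)$ in the closed span of the $e_j$. By the Cameron–Martin formula, the law of $(X,Y)$ has the positive density
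$$L(x,y)=\exp\Big(\sum_j\xi_jg_j(x)-\frac12\|g(x)\|^2\Big)$$
with respect to $P_X\otimes\gamma$. Convergence in probability is therefore the same under the two laws of the test pair.

Let $\tau=\max(t,t^*)$ and $L_\tau(x,y)=D_\tau(y\mid x)/D(y)$. Let $L^{(J)}$ be $L$ with $g$ truncated to its first $J$ coordinates. Each $a_j(\tau)$ tends to one, and the range of $g$ is relatively compact. Hence
$$\lim_{J\to\infty}\limsup_n\sup_x\Big\{\|L_\tau(x,\cdot)-L^{(J)}(x,\cdot)\|_{L^2(\gamma)}+\|L(x,\cdot)-L^{(J)}(x,\cdot)\|_{L^2(\gamma)}\Big\}=0. \tag{18}$$
In particular $\log L_\tau(X,Y)=O_p(1)$. It follows that $U_\tau(X,Y)=\Phi(Z(\tau))+o_p(1)$, where $Z(\tau)$ is computed from the coordinates $\xi_j$ of $Y$.

We need a standard leave-one-out bound (compare [19]). For $f\in L^2(P_X)$,
$$\mathbb E\Big\{f(X)-\sum_i\beta_i(X)f(X_i)\Big\}^2\le\Big(1+\frac1{n\lambda}\Big)^2\inf_{f_0\in\mathcal H_{\mathcal X}}\big\{\|f-f_0\|^2_{L^2(P_X)}+\lambda\|f_0\|_{\mathcal H_{\mathcal X}}^2\big\}. \tag{19}$$
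To prove it, refit on all $n+1$ points with the same penalty $n\lambda$. By the Sherman–Morrison formula, this divides the residual at $X$ by a factor of at most $1+1/(n\lambda)$. By exchangeability, the new expected squared residual is the expected average of all $n+1$ squared residuals. Comparing the fit with $f_0$ bounds this by the infimum.

Taking $f=1$ gives $\sum_i\beta_i(X)\to1$ in probability. Cauchy–Schwarz in (4) gives $|\beta_i(X)|\le A_n/n$ on the event in Assumption 2.3. Thus (6) holds with $N=n$, with probability tending to one.

*Proof of Theorem 2.* Under $P_X\otimes\gamma$, apply (19) conditionally on $Y=y$ to $f=L_\tau(\cdot,y)$. By (18) and the density of $\mathcal H_{\mathcal X}$,
$$\sum_i\beta_i(X)L_\tau(X_i,Y)=L(X,Y)+o_p(1).$$
Proposition 8(c) now gives $\widehat D_t(Y\mid X)/D_t(Y\mid X)\to1$ in probability. Lemma 7(b) completes the proof. ∎

*Proof of Theorem 3.* By (7), Lemma 7 applies to the score $|\widehat D|$. This proves (iii).

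For (i), fix $u$ and put $F(y)=L(X,y)1\{U_{t^*}(X,y)\le u\}$. The ratio $\bar L_-/\bar L$ in Proposition 8 equals $q_n(X,y)$. Part (b) of that proposition and dominated convergence give
$$\mathbb E\Big(\int F\Delta\,d\gamma\Big)^2\le\mathbb E\Big[L(X,y)L(X,y')\,\big|\mathbb E\{\Delta(y)\Delta(y')\mid X_1,\dots,X_n,X,y,y'\}\big|\Big]\to0.$$
The conditional probability in (i) is therefore $\int F\,\Psi_s(q_n)\,d\gamma+o_p(1)$.

Define $q_n^{(J)}$ by replacing $L_\tau$ with $L^{(J)}$ in $\bar L_-/\bar L$. Then
$$|q_n-q_n^{(J)}|\le\frac2{\bar L}\sum_ip_i\,|L_\tau(X_i,y)-L^{(J)}(X_i,y)|. \tag{20}$$
By (11) and (18), this tends to zero in probability as $n\to\infty$ and then $J\to\infty$.

Given the predictors, $L^{(J)}\Psi_s(q_n^{(J)})$ depends only on $\xi_1,\dots,\xi_J$. Removing these coordinates from $Z(t^*)$ changes it by $o_p(1)$ and leaves an independent, asymptotically standard normal variable. Since $\Psi_s$ is bounded and continuous, we obtain
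$$\int F\,\Psi_s(q_n)\,d\gamma=u\int L\,\Psi_s(q_n)\,d\gamma+o_p(1)=u\,\vartheta_n(X)+o_p(1).$$
Monotonicity in $u$ makes the convergence uniform, which proves (i).

For (ii), let $\mathbb P'$ integrate over an independent test pair only. Then $\widehat p=\mathbb P'(\widehat D'\le\widehat D)+o_p(1)$. By Lemma 7(a), up to $o_p(1)$ this equals
$$\mathbb P'(\widehat D'<0,\ U'\ge U)\qquad\text{on }\{\widehat D<0\},$$
and
$$\mathbb P'(\widehat D'<0)+\mathbb P'(\widehat D'\ge0,\ U'\le U)\qquad\text{on }\{\widehat D\ge0\}.$$
Integrating (i) over the predictor evaluates these expressions as stated. ∎

### S5. Proofs of Corollary 4 and Proposition 5

*Proof of Corollary 4.* Put $G(t)=\pi(c_0/t)^{1/r}/\sin(\pi/r)$. Comparison of monotone sums with integrals gives, as $t\to0$,
$$\sum_j\log(1+\nu_j/t)\sim G(t),\qquad\sum_ja_j\sim\frac{G(t)}r,\qquad\sum_ja_j^2\sim\frac{(r-1)G(t)}{r^2}.$$
Hence $I(t)\sim(1-r^{-2})G(t)/2$ and $V(t)\sim I(t)/(r+1)$. This proves the two formulas.

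Rescale so that $\sigma(x)=1$. If $\liminf t/t_N^*\ge1$, then $\tau/t\to1$, so $a_j(t)/a_j(\tau)\to1$ uniformly in $j$. Thus $Z(t)-Z(\tau)\to0$ in $L^2$, and Theorem 1 gives consistency.

If $t/t_N^*\to s<1$, use the identity
$$a_j(t)a_j(\tau)=\frac{\tau a_j(\tau)-ta_j(t)}{\tau-t}.$$
With the asymptotics above, it shows that the correlation of $Z(t)$ and $Z(\tau)$ tends to $\rho(s)$. Lyapunov's theorem gives joint asymptotic normality, so by Theorem 1 the error tends to $e_\alpha(s)$.

For $s>0$, $\rho(s)$ is the cosine of the angle between $(1+u^r)^{-1}$ and $(1+su^r)^{-1}$ in $L^2(0,\infty)$. These functions are not proportional, so $\rho(s)<1$. Also $\rho(0)=0$. Thus $e_\alpha(s)>0$, and necessity follows by passing to a subsequence. ∎

*Proof of Proposition 5.* Let $E_1,\dots,E_{n'}$ be the atoms of $Q_n$, and put $\tau=\max(t,t^*_{n'-1})$. The $Q_n$-depth of $E_i$ is $\{1+\sum_{j\ne i}k_t(E_i,E_j)\}/n'$, an increasing function of its leave-one-out depth.

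The expansion in S3 applies to each leave-one-out depth with $N=n'-1$. As in Lemma 7(a), two given atoms are ordered by their $Q_n$-depths and by their Gaussian depths $D_\tau$ in the same way, with probability tending to one. Averaging over the second atom shows that the $Q_n$-rank of $E_1$ is $U_\tau(E_1)+o_p(1)$.

Since $n^2/n'\to0$, the $n$ observations and the test observation use distinct atoms with probability tending to one. Conditionally on this event, and averaging over $Q_n$, they are i.i.d. from $\gamma$. Thus, for every estimator,
$$\mathbb ER_n(Q_n)=\mathbb E_\gamma\,\gamma\big(\widetilde C\triangle C^\alpha_\tau(\gamma)\big)+o(1).$$
Corollary 4 gives $t^*_{n'-1}/t_n^*\to2^{-r}$ and $t^*_{\lfloor n/2\rfloor}/t_n^*\to1$. In the first case of the proposition, $\tau=t$ eventually, and both risks tend to zero. In the second case, the triangle inequality bounds their sum below by
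$$\gamma\big(C_t^\alpha(\gamma)\triangle C^\alpha_\tau(\gamma)\big)-o(1)\to e_\alpha(2^rs).\qquad∎$$

### S6. Proof of Proposition 6

Identify points of the circle with angles. For some $b>0$,
$$k_{\mathcal X}(x,x')=e^{-\{1-\cos(x-x')\}/b}=\sum_{l\in\mathbb Z}\mu_{|l|}e^{\mathrm il(x-x')},\qquad\mu_l=e^{-1/b}\sum_{k\ge0}\frac{(2b)^{-2k-l}}{k!\,(k+l)!}.$$
All $\mu_l$ are positive, so $\mathcal H_{\mathcal X}$ is dense in $L^2(P_X)$. Also $\mu_{l+1}/\mu_l\le1/\{2b(l+1)\}\to0$. With $C_{XX}=\mathbb E\widehat C_{XX}$,
$$\langle k_x,(C_{XX}+\lambda)^{-1}k_{x'}\rangle=w(x-x'),\qquad w(u)=\sum_l\frac{\mu_{|l|}}{\mu_{|l|}+\lambda}e^{\mathrm ilu}.$$

Choose $M\to\infty$ with $\sqrt{\mu_M\mu_{M+1}}<\lambda\le\sqrt{\mu_{M-1}\mu_M}$. Then $M=O(\log n)$, and both $\sum_{0\le l<M}\lambda/\mu_l$ and $\sum_{l>M}\mu_l/\lambda$ tend to zero. Summing the Dirichlet kernel gives, uniformly in $u$,
$$w(u)=\cot(u/2)\sin(Mu)+\omega_n\cos(Mu)+o(1),\qquad\omega_n=\frac{\mu_M-\lambda}{\mu_M+\lambda}\in[-1,1]. \tag{21}$$
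In particular $w(0)=O(\log n)$.

The operator $(C_{XX}+\lambda)^{-1/2}(\widehat C_{XX}-C_{XX})(C_{XX}+\lambda)^{-1/2}$ has expected squared Hilbert–Schmidt norm at most $w(0)^2/n$. Therefore
$$\sup_{x,x'}\big|\langle k_x,(\widehat C_{XX}+\lambda)^{-1}k_{x'}\rangle-w(x-x')\big|=O_p\big(w(0)^2/\sqrt n\big)=o_p(1). \tag{22}$$
Since $V(t_n^*)$ is of order $\log n$, Assumption 2.3 holds with $A_n=O(\log n)$.

Fix $x$, $y$ and $J$, and pass to a subsequence along which $\omega_n\to\omega$. The function $L^{(J)}(\cdot,y)$ is bounded above and away from zero. By (21), (22), the Riemann–Lebesgue lemma and the law of large numbers, the empirical law of the pairs $(n\beta_i(x),L^{(J)}(X_i,y))$ converges weakly in probability to the law of
$$\Big(\cot\frac{x-X'}2\,\sin\Theta+\omega\cos\Theta,\ \ L^{(J)}(X',y)\Big),$$
where $X'$ and $\Theta$ are independent uniform angles. The first coordinate is almost surely nonzero. It changes sign under $\Theta\mapsto\Theta+\pi$, so it is symmetric given $X'$.

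Fix $s'\in(s,1)$. With probability tending to one, for all $i$,
$$|n\beta_i(x)|^{t/t^*}\le\Big(2+\Big|\cot\frac{x-X_i}2\Big|\Big)^{s'},$$
and the right side is integrable. Hence the sums of $n^{-1}|n\beta_i(x)|^{t/t^*}L^{(J)}(X_i,y)$ over positive and over negative weights have the same positive limit. Thus $q_n^{(J)}(x,y)\to1/2$ in probability.

By (20), $q_n(X,Y)\to1/2$ in probability, and so $\vartheta_n(X)\to\Psi_s(1/2)=1/2$. Theorem 3(ii) gives the formula for $\widehat p$ and assertion 2. Assertion 1 follows from assertion 2 and Theorem 3(i). The events $\{U<\alpha\}$ and $\{U\ge1-2\alpha\}$ are disjoint for $\alpha\le1/3$, which gives assertion 3.

Finally, with probability tending to one, more than $\alpha(n_2+1)$ calibration depths are negative. Since $\widehat D_t(y\mid X)\to0$ as $\|y\|\to\infty$, every sufficiently remote curve has a depth above all of them and is accepted. This proves assertion 4. ∎

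## References

1. M. Matabuena, R. Ghosal, P. Mozharovskyi, O. H. Madrid Padilla and J.-P. Onnela. Conformal uncertainty quantification using kernel depth measures in separable Hilbert spaces. arXiv:2405.13970, 2024. See also arXiv:2506.08325.
2. A. Cuevas, M. Febrero and R. Fraiman. Robust estimation and classification for functional data via projection-based depth notions. *Comput. Statist.* 22, 2007.
3. G. Wynne and S. Nagy. Statistical depth meets machine learning: kernel mean embeddings and depth in functional data analysis. arXiv:2105.12778, 2021.
4. J. Lei, J. Robins and L. Wasserman. Distribution-free prediction sets. *J. Amer. Statist. Assoc.* 108, 2013.
5. A. Delaigle and P. Hall. Defining probability density for a distribution of random functions. *Ann. Statist.* 38, 2010.
6. G. Biroli and M. Mézard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.
7. B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.
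8. G. Ben Arous, L. Bogachev and S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 2005.
9. B. Derrida, M. R. Evans and E. R. Speer. Mean field theory of directed polymers with random complex weights. *Comm. Math. Phys.* 156, 1993.
10. S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.
11. A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inform. Theory* 48, 2002.
12. S. Dereich. Small ball probabilities around random centers of Gaussian measures and applications to quantization. *J. Theoret. Probab.* 16, 2003.
13. V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
14. R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.* 31, 1960.
15. O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
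16. G. Samorodnitsky and M. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.
17. V. M. Zolotarev. *One-Dimensional Stable Distributions*. American Mathematical Society, 1986.
18. B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.
19. T. Zhang. Leave-one-out bounds for kernel methods. *Neural Comput.* 15, 2003.
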